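\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath, amsfonts, amssymb}
\usepackage{hyperref}

\def\NN{\mathbb{N}}
\def\ZN{\mathbb{Z}}
\def\RN{\mathbb{R}}
\def\R{\mathcal{R}}
\def\be{\mathbf{e}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bY{\mathbf{Y}}
\def\bom{\boldsymbol{\omega}}
\def\bphi{\boldsymbol{\phi}}
\def\bnu{\boldsymbol{\nu}}
\def\bsig{\boldsymbol{\sigma}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\begin{document}

\title[Iterative Optimization of Convex Polynomials]{Gauss--Seidel Iterations for a Convex Polynomial with Integer Coefficients Can Converge to Non-Computable Minimizers}
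\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 90C25, 03D78; Secondary 90C23, 03D35}

\begin{abstract}
This paper asks whether the block Gauss--Seidel method can be stopped within a prescribed distance of its limit when the objective is a convex polynomial with integer coefficients.
In general it cannot.
We construct a single such polynomial, jointly convex on all of $\RN^{m}$, whose minimizers form a line and for which every step of the method has a unique and computable solution.
From every computable initial vector in a nonempty open set, both the coordinate-wise iteration and a two-block iteration converge to non-computable minimizers, and a stopping rule would decide the halting problem.
The minimizers that occur as limits for computable initial vectors are exactly the limit computable points of the line.
A second construction gives polynomials that are convex on a cube and for which all initial vectors outside an arbitrarily thin slab lead to the same non-computable minimizer.
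No non-computable number enters the definition of these objectives: the iteration itself runs a universal counter machine.
The dimension and the degree are large and have not been optimized.
\end{abstract}

\keywords{Convex polynomial, alternating minimization, computability, effective convergence, Gauss--Seidel method, Turing machine}

\maketitle

% ==================================================================
\section{Introduction}
\label{sec:Intro}

An iterative optimization method produces an infinite sequence of approximations, and a digital computer has to interrupt this sequence after finitely many steps.
If the user needs the minimizer that the method selects, the interruption should come with a guarantee: for a given $M\in\NN$, the returned iterate should lie within $2^{-M}$ of the limit.
A convergence theorem alone does not provide such a guarantee, because a computable sequence may have a non-computable limit \cite{Specker}.

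We study this issue for the problem
\begin{equation}
\label{equ:Problem}
	\min_{\bx\in\R} f(\bx)\,,
\end{equation}
where $\R$ is a rectangle in $\RN^{m}$ or the whole space, and for the block Gauss--Seidel method.
This method splits the variables into blocks and minimizes $f$ exactly over one block after the other.
It is also known as cyclic coordinate descent if each block is a single variable, and as alternating minimization if there are two blocks \cite{GrippoSciandrone,LuoTseng,XuYin}.

Boche, Pohl, and Poor \cite{BPP} asked whether the method can always be stopped with such a guarantee when it converges to a global minimizer.
They described two obstacles, each by means of a function on the plane that is convex in each variable.
In their first example, the solution of a subproblem jumps as the frozen variable varies, so that no Turing machine can evaluate the step.
In their second example, the minimizers form an interval, and the only minimizers that are reachable along the second coordinate are its non-computable end points.
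There the non-computable number is placed in the objective through an infinite series.
Neumann's fixed point iterations without a computable rate of convergence \cite{Neumann} also have the obstruction built into the data.
Likewise, the smooth convex functions of Bolte and Pauwels \cite{BoltePauwels}, for which alternating minimization does not converge, interpolate infinitely many prescribed level sets.

The known results for objectives given by a finite formula point in the opposite direction.
Coordinate descent converges linearly on solvable convex quadratic problems with nonzero diagonal \cite{LuoTseng}.
For semialgebraic objectives, bounded iterates converge at least at a polynomial rate, provided that the subproblems are strongly convex or are made so by a proximal term \cite{ABRS,XuYin}.
One might therefore expect that non-effective convergence has to be written into the objective, and that it disappears for convex polynomials whose subproblems have unique solutions.

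This paper shows that it does not disappear.
We construct one convex polynomial $f_{1}$ with integer coefficients such that all steps of the method are unique and computable, and such that the iterates converge to a non-computable minimizer for every computable initial vector in a nonempty open set (Theorem~\ref{thm:Main} and Corollary~\ref{cor:NoStop}).
No constraints are involved, and two blocks suffice.
The same polynomial realizes every limit on its line of minimizers that any computable sequence could have (Corollary~\ref{cor:Limits}).
If convexity is required only on a cube, then a prescribed limit computable minimizer can attract all initial vectors outside a slab of arbitrarily small volume (Theorem~\ref{thm:Reach}).
These statements concern the distance to the limit, as does Question~1 of \cite{BPP}.
The distance to the \emph{set} of minimizers decreases at a polynomial rate in our examples.

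The main tool is a convexification that turns a rational map into a convex polynomial whose Gauss--Seidel iteration follows slowly decaying orbits of this map with high accuracy.
We apply it to a rational map that simulates a counter machine.
Simulating machines by dynamical systems is a classical technique \cite{Minsky,Moore}, and recent undecidability results for algebraic dynamical systems include \cite{Bell,Positivity,SLL}.
We borrow three ideas from the earlier literature.
The state is kept in two copies that are updated in turn, as in Branicky \cite{Branicky}.
Errors are contracted towards integer configurations, as in Gra\c{c}a, Campagnolo, and Buescu \cite{GCB}.
A clock supplies the energy for a computation in a system with a Lyapunov function, as in the Hopfield networks of \v{S}\'ima and Orponen \cite{SimaOrponen}.
The difficulty here is that the Lyapunov function must be a jointly convex polynomial, the computation must run forever in a fixed dimension, and arbitrarily late results must still be able to move the limit by a fixed amount.

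Section~\ref{sec:Notation} fixes the notation, and Section~\ref{sec:Method} describes the method and states the questions.
Sections~\ref{sec:Main} and~\ref{sec:Reach} contain the two constructions.
Extensions and a discussion follow in Sections~\ref{sec:Extensions} and~\ref{sec:Summary}.
The counter machine is described in Appendix~\ref{sec:Machine}.

% ==================================================================
\section{Notation and preliminaries}
\label{sec:Notation}

Vectors are written as rows and in boldface.
The Euclidean norm is $\|\cdot\|$, the maximum norm is $\|\cdot\|_{\infty}$, and $\NN_{0} = \NN\cup\{0\}$.
In $\RN^{m}$, the symbol $\be$ stands for the vector whose entries at positions $\lfloor m/2\rfloor$ and $m$ are one and whose other entries are zero.

\subsection{Computability analysis}

We use the standard notions of \cite{PourElRichards,Weihrauch}, which are also summarized in \cite{BPP}.
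A \emph{representation} of $\bx\in\RN^{m}$ is a sequence of rational vectors whose $M$th term lies within $2^{-M}$ of $\bx$.
A vector is \emph{computable} if a Turing machine produces a representation of it, and a sequence is computable if one machine does so for all of its terms.
A function is \emph{Borel--Turing computable} if a machine converts representations of the argument into representations of the value.

\begin{definition}[Stopping rule]
Let $\{\bx^{(k)}\}_{k\in\NN_{0}}$ converge to $\widehat{\bx}$.
A \emph{stopping function} is a function $K:\NN\to\NN$ with
\begin{equation*}
	\big\|\bx^{(K(M))} - \widehat{\bx}\big\| \leq 2^{-M}
	\qquad\text{for all}\ M\in\NN\,.
\end{equation*}
A \emph{stopping rule} is a recursive stopping function.
The convergence is \emph{effective} if there is a recursive $K$ such that $\|\bx^{(k)} - \widehat{\bx}\|\leq 2^{-M}$ for all $M$ and all $k\geq K(M)$.
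\end{definition}

Effective convergence gives a stopping rule, and a computable sequence with a stopping rule has a computable limit.

\begin{definition}[Limit computable number]
A real number is \emph{limit computable} if it is the limit of a computable sequence of rational numbers.
No rate of convergence is required.
\end{definition}

The limit of any convergent computable sequence of real numbers is limit computable.
If $\mathcal{H}\subset\NN$ denotes the halting set, then
\begin{equation}
\label{equ:HaltingReal}
	\xi_{\mathcal{H}} = \sum_{i\in\mathcal{H}} 4^{-i} \in [0,1]
\end{equation}
is limit computable, and $\mathcal{H}$ can be decided from any representation of $\xi_{\mathcal{H}}$.

% ==================================================================
\section{Optimization of convex polynomials}
\label{sec:Method}

\subsection{Iterative optimization methods}

Split the coordinates into consecutive blocks, $\bx = (\bx_{1},\dots,\bx_{r})$, and write $\R = \R_{1}\times\dots\times\R_{r}$ accordingly.
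One \emph{sweep} of the block Gauss--Seidel method computes
\begin{equation}
\label{equ:GS}
	\bx^{(k+1)}_{\ell} = \arg\min_{\by\in\R_{\ell}} f\big(\bx^{(k+1)}_{1},\dots,\bx^{(k+1)}_{\ell-1},\by,\bx^{(k)}_{\ell+1},\dots,\bx^{(k)}_{r}\big)
\end{equation}
for $\ell = 1,\dots,r$.
Following \cite{BPP}, a map that sends the frozen blocks to a solution of \eqref{equ:GS} is called an \emph{assignment function}.
If the assignment functions are Borel--Turing computable and $\bx^{(0)}$ is computable, then $\{\bx^{(k)}\}$ is a computable sequence.

We call a partition into consecutive blocks \emph{balanced} if one of its blocks ends with coordinate $\lfloor m/2\rfloor$.
The partition into single coordinates is balanced, and so is the partition into two halves.

\subsection{Cases with effective convergence}

The next proposition records two known reasons for effective convergence (cf.~\cite{ABRS,XuYin}).
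We include the short proof because it shows which features a counterexample must have.

\begin{proposition}
\label{prop:Positive}
Let $f$ be a convex polynomial with rational coefficients and let $\R=\RN^{m}$.
Suppose that \eqref{equ:GS} generates a computable sequence that converges to a minimizer $\widehat{\bx}$.
The convergence is effective in each of the following cases:
\begin{enumerate}
\item $\widehat{\bx}$ is the only minimizer.
\item The diagonal blocks of $\nabla^{2}f(\widehat{\bx})$ are positive definite.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\delta_{k} = f(\bx^{(k)}) - f(\widehat{\bx})$ and $\Delta_{k} = \|\bx^{(k+1)}-\bx^{(k)}\|$.
The minimum value is algebraic, so $\{\delta_{k}\}$ is a computable sequence that decreases to zero.
We use the two {\L}ojasiewicz inequalities \cite[Section~6]{BierstoneMilman}.

1) There are integers $C,j\geq 1$ with $\|\bx-\widehat{\bx}\|^{j}\leq C\,(f(\bx)-f(\widehat{\bx}))$ on a ball that contains the sequence.
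It suffices to wait until $C\delta_{k} < 2^{-jM}$.

2) For some $\gamma>0$ and $\theta\in(1/2,1)$ one has $\|\nabla f\|\geq\gamma\,(f-f(\widehat{\bx}))^{\theta}$ near $\widehat{\bx}$.
For large $k$, strong convexity in each block gives $\delta_{k}-\delta_{k+1}\geq\gamma'\Delta_{k}^{2}$ with $\gamma'>0$.
Each block of the gradient vanishes at some point of the sweep, so $\|\nabla f(\bx^{(k)})\| = O(\Delta_{k})$.
Hence $\delta_{k}^{\theta}\Delta_{k}$ and $\delta_{k}^{2\theta}$ are both $O(\delta_{k}-\delta_{k+1})$.
The first bound gives $\Delta_{k} = O(\delta_{k}^{1-\theta}-\delta_{k+1}^{1-\theta})$, and the second gives $\delta_{k} = O(k^{-1/(2\theta-1)})$.
Summation yields $\|\bx^{(k)}-\widehat{\bx}\| = O(k^{-(1-\theta)/(2\theta-1)})$.
\end{proof}

This leaves the case of several minimizers and of subproblems that are strictly, but not strongly, convex.

\begin{question}
\label{q:Effective}
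Let $f$ be a convex polynomial with integer coefficients whose assignment functions are unique and computable.
If the iteration converges to a minimizer from a rational initial vector, is the convergence effective?
\end{question}

\begin{question}
\label{q:Reach}
Which minimizers can be limits of the iteration, and how large can the set of initial vectors with a non-computable limit be?
\end{question}

% ==================================================================
\section{Algorithmic computability of the limit}
\label{sec:Main}

\subsection{A convex polynomial with non-computable limits}

The following theorem is our main result.
Its polynomial is fixed, and only the initial vector depends on the number $\xi$.

\begin{theorem}
\label{thm:Main}
There exist $m\in\NN$ and a polynomial $f_{1}\in\ZN[x_{1},\dots,x_{m}]$ such that the following holds for $\R=\RN^{m}$ and every balanced partition.
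\begin{enumerate}
\item $f_{1}$ is convex on $\RN^{m}$ and strictly convex on every line that is not parallel to $\be$.
Its set of minimizers is the line $\RN\be$.
\item Each block has exactly one assignment function, and this function is Borel--Turing computable.
\item For every limit computable $\xi\in[0,1]$ and every rational $\epsilon>0$ there is a nonempty open set $U\subset\{\bx : \|\bx\|<\epsilon\}$, independent of the partition, such that for every $\bx^{(0)}\in U$
\begin{equation*}
	\lim_{k\to\infty}\bx^{(k)} = (\xi+\beta)\,\be
	\qquad\text{with}\quad |\beta|<\epsilon\,.
\end{equation*}
The number $\beta$ is computable whenever $\bx^{(0)}$ is computable.
A rational point of $U$ can be computed from $\epsilon$ and a program for a rational sequence that converges to $\xi$.
\item For $\bx^{(0)}\in U$ one has $f_{1}(\bx^{(k)})-\min f_{1} = O(k^{-2})$, $\dist(\bx^{(k)},\RN\be) = O(k^{-1/2})$, and $\|\bx^{(k+1)}-\bx^{(k)}\| = O(k^{-1/3})$.
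\end{enumerate}
\end{theorem}

\begin{remark}
The polynomial $f_{1}$ is a strictly convex polynomial composed with a linear map whose kernel has dimension one.
By Proposition~\ref{prop:Positive}, this dimension cannot be reduced.
For objectives of this composite form, Luo and Tseng \cite{LuoTseng} proved linear convergence of coordinate descent if the strictly convex factor has a positive definite Hessian at the solution.
Without that hypothesis, the limit need not even be computable.
\end{remark}

\begin{remark}
For a rational initial vector, all iterates have algebraic entries.
A Turing machine can therefore carry out the iteration in exact arithmetic, and the result does not depend on how real numbers are represented.
\end{remark}

The first consequence answers Question~\ref{q:Effective}, and with it Question~1 of \cite{BPP} for convex polynomials, in the negative.

\begin{corollary}
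\label{cor:NoStop}
Consider $f_{1}$ with a balanced partition.
\begin{enumerate}
\item Every neighborhood of every minimizer contains a nonempty open set in which each computable initial vector leads to a non-computable minimizer.
For each of these runs, the halting problem can be decided from any stopping function.
In particular, there is no stopping rule.
\item No Turing machine finds, for every rational initial vector with a convergent run, an iterate within distance $1/4$ of the limit.
\end{enumerate}
\end{corollary}

The second consequence answers the first half of Question~\ref{q:Reach} for $f_{1}$.

\begin{corollary}
\label{cor:Limits}
Consider $f_{1}$ with a balanced partition.
A minimizer $\zeta\be$ is the limit of the iteration for some computable initial vector if and only if $\zeta$ is limit computable.
\end{corollary}

The proofs are given in Section~\ref{sec:Proof}, after two preparations.

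\subsection{Convex polynomials with prescribed steps}
\label{sec:Embedding}

Let $n,\kappa\in\NN$ and $m = 2n+4$.
We name the coordinates
\begin{equation*}
	\bx = (s,\bu,p\,;\ c,\bv,q)\,,
	\qquad s,p,c,q\in\RN\,,\quad \bu,\bv\in\RN^{n}\,,
\end{equation*}
so that $\be$ is the direction in which $p$ and $q$ increase together.
Put
\begin{equation*}
	t = c-s\,,\qquad u_{0} = p-q\,,\qquad \bz = (s,\ \bu,\ c-s,\ \bv-\bu,\ p-q)\,.
\end{equation*}
The linear map $\bx\mapsto\bz$ is onto $\RN^{m-1}$ and has kernel $\RN\be$.
We treat two cases together:
\begin{equation*}
\begin{array}{lll}
	\text{Case I:} & \bom = \bv\,, & \R = \RN^{m}\,,\\[0.5ex]
	\text{Case II:} & \bom = (\bv,q)\,, & \R = [-2,2]^{m}\,.
\end{array}
\end{equation*}
Case~II is needed only in Section~\ref{sec:Reach}.
Let $A,B_{0},\dots,B_{n}\in\ZN[\bom]$ be arbitrary with $A\neq 0$, and put $R_{i} = B_{i}/A$.
For positive integers $\Theta,\Gamma,\Lambda,N$ define
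\begin{align}
	\phi_{i} &= A(\bom)\,\big(A(\bom)\,u_{i}-B_{i}(\bom)\big)\,,\qquad i=0,\dots,n\,,\nonumber\\
	h &= \Gamma + \Theta\,\|\bom\|^{2} + \|\bphi\|^{2}\,,\nonumber\\
	f &= s^{4} + t^{2}\,h + \Lambda\,\|\bz\|^{2N}\,.
\label{equ:f}
\end{align}

The terms have the following roles.
The variables $s$ and $c$ form a clock.
The term $s^{4}$ pulls $s$ slightly below $c$ at the start of each sweep, and this switches on the term $t^{2}h$.
While it is on, the first half of the sweep sets $u_{i}\approx R_{i}(\bom)$.
The update of $c$ switches it off, and then the last term of \eqref{equ:f} copies $(\bu,p)$ to $(\bv,q)$.
The summand $\Theta\|\bom\|^{2}$ makes $f$ convex.
It exerts no force on $\bom$, because $t=0$ when $\bom$ is updated.

\begin{lemma}
\label{lem:Convex}
The integers $\Theta,\Gamma,\Lambda$ and $N\geq 8\kappa+25$ can be chosen so that $f-\|\bz\|^{2N}$ is convex on $\R$.
\end{lemma}

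\begin{proof}
Fix a bounded set of values of $(t,u_{0},\dots,u_{n},\bom)$.
We first show that $t^{2}h$ has a positive semidefinite Hessian on this set for suitable $\Theta$ and $\Gamma$.
Dots denote derivatives along an arbitrary line, and implied constants depend only on the set and on $A,B_{i}$.
From $\phi_{i} = A^{2}u_{i}-AB_{i}$ we obtain
\begin{equation*}
	\dot{\phi}_{i} = A^{2}\dot{u}_{i} + O(\|\dot{\bom}\|)\,,
	\qquad
	\ddot{\phi}_{i} = 4A\dot{A}\,\dot{u}_{i} + O(\|\dot{\bom}\|^{2})\,.
\end{equation*}
Since $\phi_{i}$ contains the factor $A$, the derivative $\dot{u}_{i}$ can be eliminated from the product:
\begin{equation*}
	\phi_{i}\ddot{\phi}_{i}
	= 4(Au_{i}-B_{i})\,\dot{A}\,A^{2}\dot{u}_{i} + O(\|\dot{\bom}\|^{2})
	= O\big(\|\dot{\bom}\|\,|\dot{\phi}_{i}| + \|\dot{\bom}\|^{2}\big)\,.
\end{equation*}
This estimate is valid also where $A$ vanishes.
For large $\Theta$ it follows that $2|\sum_{i}\phi_{i}\ddot{\phi}_{i}| \leq \|\dot{\bphi}\|^{2}+\Theta\|\dot{\bom}\|^{2}$, and so
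\begin{equation*}
	\ddot{h} \geq \Theta\|\dot{\bom}\|^{2} + \|\dot{\bphi}\|^{2}\,.
\end{equation*}
The Cauchy--Schwarz inequality now gives $\dot{h}^{2}\leq 4(h-\Gamma)\,\ddot{h}$.
The function $h-\Gamma$ is bounded on our set and does not depend on $\Gamma$.
If $\Gamma\geq 8\sup(h-\Gamma)$, then $2\dot{h}^{2}\leq h\ddot{h}$, and therefore
\begin{equation}
\label{equ:Square}
	(t^{2}h)^{\cdot\cdot}
	= 2h\Big(\dot{t}+\frac{t\dot{h}}{h}\Big)^{2} + t^{2}\Big(\ddot{h}-\frac{2\dot{h}^{2}}{h}\Big) \geq 0\,.
\end{equation}

In Case~II we apply this to the image of $\R$ and take $\Lambda=1$ and $N = 8\kappa+25$.

In Case~I, $f_{0} = s^{4}+t^{2}h$ is a polynomial in $\bz$.
Choose $\Theta$ and $\Gamma$ so that its Hessian is positive semidefinite for $\|\bz\|\leq 1$, and choose $N\geq 8\kappa+25$ with $2N\geq\deg f_{0}$.
For $\|\bz\|\geq 1$, the Hessian of $f_{0}$ has norm at most $C\|\bz\|^{2N-2}$ for some $C$.
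The eigenvalues of the Hessian of $\|\bz\|^{2N}$ are at least $2N\|\bz\|^{2N-2}$.
So $f_{0}+(\Lambda-1)\|\bz\|^{2N}$ is convex on the whole space if $\Lambda\geq C+1$.
\end{proof}

From now on these integers are fixed.
Let $H\geq 1$ be an upper bound for $h$ on the set where $|u_{0}|,\dots,|u_{n}|\leq 1$ and $\|\bom\|_{\infty}\leq 2$.

\begin{lemma}
\label{lem:Sweep}
There is a number $T_{*}$, depending only on the data of \eqref{equ:f}, with the following property.
Let $T\geq T_{*}$, and let $\bx\in\R$ satisfy $c>0$ and
\begin{equation}
\label{equ:Hyp}
	\frac{T}{5H}\leq c^{-2}\leq 20\,T\,,\quad
	|A(\bom)|\geq(2T)^{-\kappa}\,,\quad
	|s|,\,|u_{i}|,\,|v_{i}|,\,|R_{i}(\bom)|\leq T^{-1/4}
\end{equation}
for all indices $i$, including $i=0$ for $u_{i}$ and $R_{i}$.
In Case~II assume also $|q|\leq 3/2$.
Then, for every balanced partition, the vector $\bx^{+}$ obtained by one sweep satisfies $(s^{+},\bu^{+},p^{+}) = (c^{+},\bv^{+},q^{+})$, $c^{+}>0$, and
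\begin{gather}
\label{equ:Clock}
	\frac{1}{4H} \leq (c^{+})^{-2}-c^{-2} \leq 18\,,\\
\label{equ:Step}
	|q^{+}-q-R_{0}(\bom)|\leq T^{-8}\,,
	\qquad
	|v_{i}^{+}-R_{i}(\bom)|\leq T^{-8}\quad (1\leq i\leq n)\,.
\end{gather}
\end{lemma}

\begin{proof}
Put $\delta = T^{-1/4}$.
For large $T$ we have $c\leq\delta\leq 1/3$.
During the first half of the sweep, $(c,\bv,q)$ is frozen.
With $\lambda = N\Lambda\|\bz\|^{2N-2}\geq 0$, the partial derivatives are
\begin{align}
	\tfrac{1}{2}\,\partial_{s}f &= 2s^{3} - (c-s)\,h + \lambda\,(2s-c)\,,\label{equ:ds}\\
	\tfrac{1}{2}\,\partial_{u_{i}}f &= t^{2}A^{4}\,(u_{i}-R_{i}) + \lambda\,(2u_{i}-v_{i})\,,\qquad 1\leq i\leq n\,,\label{equ:du}\\
	\tfrac{1}{2}\,\partial_{p}f &= t^{2}A^{4}\,(u_{0}-R_{0}) + \lambda\,u_{0}\,.\label{equ:dp}
\end{align}
A block minimizer is also optimal in each single variable of its block.
Whatever the values of $\bu$ and $p$ are, \eqref{equ:ds} is negative for $s\leq 0$ and positive for $s\geq c$.
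Hence $0<s^{+}<c$, and $t = c-s^{+}>0$ from the first update until the end of the first half.
Then \eqref{equ:du} and \eqref{equ:dp} are positive for $u_{i}>\delta$ and negative for $u_{i}<-\delta$.
So the new values of $u_{0},\dots,u_{n}$ lie in $[-\delta,\delta]$, as the old ones do.
In particular, no constraint is active, and each derivative vanishes immediately after the update of its variable.
At all these moments $1\leq h\leq H$ and $\|\bz\|_{\infty}\leq 2\delta$, which gives
\begin{equation}
\label{equ:lambda}
	\lambda = O\big(T^{-(N-1)/2}\big) = O\big(T^{-4\kappa-12}\big)\,.
\end{equation}

For large $T$ this implies $\lambda\leq c^{2}/8$, and \eqref{equ:ds} yields $|th-2(s^{+})^{3}|\leq c^{3}/8$.
It follows first that $t\leq 3c^{3}$, then that $s^{+}\geq c/2$, and finally that $t\geq c^{3}/(8H)$.
Consequently
\begin{equation*}
	\frac{1}{(s^{+})^{2}}-\frac{1}{c^{2}}
	= t\,\Big(\frac{1}{(s^{+})^{2}c}+\frac{1}{s^{+}c^{2}}\Big)
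	\in\Big[\frac{2t}{c^{3}},\frac{6t}{c^{3}}\Big]
	\subset\Big[\frac{1}{4H},18\Big]\,.
\end{equation*}
Moreover $t^{-2} = O(T^{3})$ and $A^{-4} = O(T^{4\kappa})$.
By \eqref{equ:du}--\eqref{equ:lambda}, the values at the end of the first half satisfy
\begin{equation*}
	|u_{i}-R_{i}(\bom)| = O(T^{-9})\,,\qquad i=0,\dots,n\,,
\end{equation*}
and this is at most $T^{-8}$ for large $T$.

In the second half, $(s,\bu,p)$ is frozen and the first block contains $c$.
We have $h>0$ and $\|\bz\|^{2} = s^{2}+\|\bu\|^{2}+\|(c,\bv,q)-(s,\bu,p)\|^{2}$.
Setting each variable of the current block equal to its partner in the first half therefore minimizes $t^{2}h$ and $\|\bz\|$ at the same time, and it is the only minimizer of $\|\bz\|$.
Hence $(c^{+},\bv^{+},q^{+}) = (s^{+},\bu^{+},p^{+})$, and \eqref{equ:Clock} and \eqref{equ:Step} follow.
\end{proof}

\subsection{A rational map that runs a counter machine}
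\label{sec:Map}

Let $d$ and $F$ be as in Lemma~\ref{lem:Machine} of Appendix~\ref{sec:Machine}.
That lemma describes a machine with $d+2$ counters.
The first $d$ counters are tested for zero, and each of them is zero regularly.
The quotient of the last two counters converges to a given limit computable number.

Extend $F$ multilinearly from $\{0,1\}^{d}$ to $\RN^{d}$.
The extension has integer coefficients.
On $[0,1]^{d}$ it satisfies $|F_{i}|\leq 1$, $|\partial_{j}F_{i}|\leq 2$, and $F_{d+1},F_{d+2}\geq 0$.
Put $n = d+3$ and write points of $\RN^{n}$ as $\bY = (\tau,y_{1},\dots,y_{d},a,b)$, where $\tau$ plays the role of time.
We replace the test ``$y_{i}\neq 0$'' by
\begin{equation*}
	\nu_{i} = \frac{(\tau y_{i})^{4}}{1+(\tau y_{i})^{4}} \in [0,1]
\end{equation*}
and define
\begin{equation*}
	\Phi(\bY) = \Big(\tau+1,\ \big(y_{i}\nu_{i}+F_{i}(\bnu)\big)_{i=1}^{d},\ a+F_{d+1}(\bnu),\ b+F_{d+2}(\bnu)\Big)\,.
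\end{equation*}
The factor $\nu_{i}$ in $y_{i}\nu_{i}$ erases the accumulated error of a counter whenever this counter passes through zero.

Given a run $\{\bar{\by}^{(k)}\}$ and an integer $D$ as in Lemma~\ref{lem:Machine}, and given an integer $T_{0}$, we put
\begin{equation*}
	T_{k} = T_{0}+k\,,
	\qquad
	\bar{\bY}^{(k)} = \big(T_{k},\ \bar{y}^{(k)}_{1},\dots,\bar{y}^{(k)}_{d},\ \bar{a}_{k},\ T_{0}+\bar{b}_{k}\big)\,.
\end{equation*}
We will use that $\sum_{l\geq j}T_{l}^{-4}\leq T_{j}^{-3}$ for $T_{0}\geq 2$.

\begin{lemma}
\label{lem:Stable}
Let $C_{1} = 512d+129$ and $T_{0}\geq 8C_{1}D^{3}$.
Suppose that a finite or infinite sequence $\{\bY^{(k)}\}$ satisfies
\begin{equation}
\label{equ:Pseudo}
	\big\|\bY^{(0)}-\bar{\bY}^{(0)}\big\|_{\infty}\leq T_{0}^{-4}\,,
	\qquad
	\big\|\bY^{(k+1)}-\Phi(\bY^{(k)})\big\|_{\infty}\leq T_{k}^{-4}\,.
\end{equation}
Then each of its terms satisfies $\|\bY^{(k)}-\bar{\bY}^{(k)}\|_{\infty}\leq 1$ and $|y^{(k)}_{i}-\bar{y}^{(k)}_{i}|\leq T_{k}^{-2}$ for $1\leq i\leq d$.
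\end{lemma}

\begin{proof}
The claim holds for $k=0$.
Assume that it holds up to $k$, fix $l\leq k$, and omit the index $l$.
Then $T/2\leq\tau\leq 2T$.
If $\bar{y}_{i}=0$, then $|\tau y_{i}|\leq 2/T$, and so $\nu_{i}$ and $|y_{i}\nu_{i}|$ are at most $16\,T^{-4}$.
If $\bar{y}_{i}\geq 1$, then $y_{i}\geq 1/2$, and so
\begin{equation*}
	1-\nu_{i}\leq(\tau y_{i})^{-4}\leq 256\,T^{-4}\,,
	\qquad
	y_{i}(1-\nu_{i})\leq 128\,T^{-4}\,.
\end{equation*}
In particular $\|F(\bnu)-F(\bsig^{(l)})\|_{\infty}\leq 512d\,T^{-4}$, where $\bsig^{(l)}$ is the sign vector in \eqref{equ:Run}.
Thus the error of each coordinate grows by at most $C_{1}T_{l}^{-4}$ in the step from $l$ to $l+1$.
If $\bar{y}^{(l)}_{i}=0$, then the entire error of $y_{i}^{(l+1)}$ is at most $C_{1}T_{l}^{-4}$.

Summation from $l=0$ shows that all errors at time $k+1$ are at most $2C_{1}T_{0}^{-3}\leq 1$.
Now let $i\leq d$.
If $k\geq D$, choose $j\in[k/D,k]$ with $\bar{y}^{(j)}_{i}=0$, and otherwise let $j=0$.
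In both cases $T_{j}\geq T_{k}/D$.
Summation from $l=j$ gives
\begin{equation*}
	\big|y^{(k+1)}_{i}-\bar{y}^{(k+1)}_{i}\big|
	\leq 2C_{1}T_{j}^{-3}
	\leq 2C_{1}D^{3}\,T_{k}^{-3}
	\leq T_{k+1}^{-2}\,.\qedhere
\end{equation*}
\end{proof}

The orbits of $\Phi$ are unbounded, whereas Lemma~\ref{lem:Sweep} needs orbits that tend to the origin.
We therefore conjugate $\Phi$ by the involution
\begin{equation*}
	S(v_{1},\dots,v_{n}) = \big(1/v_{1},\ v_{2}/v_{1}^{2},\ \dots,\ v_{n}/v_{1}^{2}\big)
\end{equation*}
and define the rational functions
\begin{equation}
\label{equ:R}
	(R_{1},\dots,R_{n}) = S\circ\Phi\circ S\,,
	\qquad
	\mu(\bv) = \frac{v_{n-1}}{v_{n}}\,,
	\qquad
	\mu^{+} = \mu\circ\Phi\circ S\,.
\end{equation}
Note that $\mu\circ S=\mu$, so $\mu(\bv) = a/b$ for $\bY = S(\bv)$.

To find a common denominator, let $\Pi = \prod_{i=1}^{d}(1+(\tau y_{i})^{4})$ and
\begin{equation*}
	Q(\bY) = (\tau+1)^{2}\,\Pi^{2}\,b\,\big(b+F_{d+2}(\bnu)\big)\,.
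\end{equation*}
Since $F$ is multilinear, the components of $\Pi\,\Phi$ are polynomials in $\bY$ with integer coefficients.
The same then holds for $Q$, $Q\cdot(S\circ\Phi)$, $Q\mu$, and $Q\cdot(\mu\circ\Phi)$.
Substituting $\bY = S(\bv)$ introduces only powers of $v_{1}$ as denominators.
Hence, for a sufficiently large $\kappa\in\NN$,
\begin{equation*}
	A(\bv) = v_{1}^{\kappa}\,Q(S(\bv))
\end{equation*}
and the products $AR_{1},\dots,AR_{n}$, $A\mu$, $A\mu^{+}$ all belong to $\ZN[\bv]$.
Moreover,
\begin{equation}
\label{equ:Alower}
	A(\bv)\geq\tau^{-\kappa}
	\qquad\text{whenever}\ \tau>0\ \text{and}\ b\geq 1\,.
\end{equation}

\subsection{Convergence of the iteration for $f_{1}$}
\label{sec:Proof}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
Take $n,\kappa,A,R_{1},\dots,R_{n}$ from Section~\ref{sec:Map}, put
\begin{equation*}
	R_{0} = \mu^{+}-\mu\,,
\end{equation*}
and let $B_{i} = AR_{i}$.
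Let $f_{1}$ be the polynomial \eqref{equ:f} in Case~I, with the constants of Lemma~\ref{lem:Convex}.
None of these data depends on $\xi$.

1) The function $f_{1}$ is the sum of a convex function and of $\|\bz\|^{2N}$, which is strictly convex in $\bz$.
It satisfies $f_{1}\geq\|\bz\|^{2N}$ and vanishes for $\bz=\mathbf{0}$.
This proves Property~1.

2) In a balanced partition, $p$ and $q$ lie in different blocks.
So each subproblem is strictly convex and coercive, and it has exactly one solution.
Given a representation of the frozen blocks, one value of $f_{1}$ and the inequality $f_{1}\geq\|\bz\|^{2N}$ yield a rational cube that contains this solution.
Subdivide the cube more and more finely, and discard each subcube on which $f_{1}$ is verified to exceed a value that it takes elsewhere in the cube.
The solution is never discarded.
By uniqueness and compactness, the diameter of the remaining set tends to zero.
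This produces a representation of the solution.

3) Apply Lemma~\ref{lem:Machine} to a computable rational sequence with limit $\xi$, truncated to $[0,1]$.
Choose an integer $T_{0}$ with
\begin{equation*}
	T_{0}\geq C_{*}D^{12}
	\qquad\text{and}\qquad
	2\sqrt{m}\,T_{0}^{-1/4}<\epsilon\,.
\end{equation*}
Here $C_{*}$ is an integer that depends only on the data of $f_{1}$ and is large enough for Lemmas~\ref{lem:Sweep} and~\ref{lem:Stable} and for the inequalities below.
Let $U$ be the set of all $\bx$ with $c>0$, $v_{1}>0$, and
\begin{equation}
\label{equ:U}
\begin{gathered}
	T_{0}<c^{-2}<2T_{0}\,,\qquad
	\big\|S(\bv)-\bar{\bY}^{(0)}\big\|_{\infty}<T_{0}^{-4}\,,\\
	|s|,\ |q|,\ |u_{0}|,\dots,|u_{n}|<T_{0}^{-1/4}\,.
\end{gathered}
\end{equation}
This set is open, and its points satisfy $\|\bx\|_{\infty}\leq 2T_{0}^{-1/4}$.
It contains the rational point $(\bw,\bw)$, where
\begin{equation}
\label{equ:w}
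	\bw = \big(c_{*},\,S(\bar{\bY}^{(0)}),\,0\big)
\end{equation}
and $c_{*}>0$ is any rational number with $T_{0}<c_{*}^{-2}<2T_{0}$.
Such a point can be computed from the stated inputs.

Let $\bx^{(0)}\in U$.
Write $c_{k}$, $\bv^{(k)}$, $q_{k}$ for the second half of $\bx^{(k)}$, and put $\bY^{(k)} = S(\bv^{(k)})$.
We prove by induction on $k$ that
\begin{equation}
\label{equ:Induction}
	c_{k}>0\,,\qquad
	\frac{T_{k}}{5H}\leq c_{k}^{-2}\leq 20\,T_{k}\,,\qquad
	\bY^{(0)},\dots,\bY^{(k)}\ \text{satisfy \eqref{equ:Pseudo}}\,.
\end{equation}
For $k=0$ this follows from \eqref{equ:U}.
Assume \eqref{equ:Induction} for some $k$, and write $T=T_{k}$ and $\bY^{(k)} = (\tau,y_{1},\dots,y_{d},a,b)$.
We check the hypotheses of Lemma~\ref{lem:Sweep}.

By Lemma~\ref{lem:Stable}, $\|\bY^{(k)}-\bar{\bY}^{(k)}\|_{\infty}\leq 1$.
All entries of $\bar{\bY}^{(k)}$ lie in $[0,T]$ because $T_{0}\geq D$, and $\Phi$ increases the modulus of an entry by at most one.
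Hence $v^{(k)}_{i}$ and $R_{i}(\bv^{(k)})$ are $O(1/T)$ for $1\leq i\leq n$, with absolute constants.
Lemma~\ref{lem:Machine} gives
\begin{equation*}
	b\geq T_{0}+\bar{b}_{k}-1\geq T_{0}-2+\frac{k^{1/3}}{D}\geq\frac{T^{1/3}}{D}\,,
	\qquad
	|a|\leq\bar{b}_{k}+1\leq b\,.
\end{equation*}
Thus $|\mu(\bv^{(k)})|\leq 1$ and
\begin{equation}
\label{equ:R0}
	\big|R_{0}(\bv^{(k)})\big|
	= \frac{\big|F_{d+1}(\bnu)-\frac{a}{b}F_{d+2}(\bnu)\big|}{b+F_{d+2}(\bnu)}
	\leq 2D\,T^{-1/3}\leq T^{-1/4}\,.
\end{equation}
The bound $A(\bv^{(k)})\geq(2T)^{-\kappa}$ follows from \eqref{equ:Alower}.
The bounds on $s$ and $u_{i}$ follow from \eqref{equ:U} if $k=0$.
If $k\geq 1$, they follow from $s=c_{k}$, $\bu=\bv^{(k)}$, and $u_{0}=0$.

So Lemma~\ref{lem:Sweep} applies, and \eqref{equ:Clock} gives the statements on $c_{k+1}$.
By \eqref{equ:Step}, the points $\bv^{(k+1)}$ and $S(\Phi(\bY^{(k)}))$ differ by at most $T^{-8}$ in each entry.
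On the segment between them, $v_{1}\geq 1/(2T)$ and $\|\bv\|_{\infty}\leq 1$.
There $S$ has Lipschitz constant at most $20\,T^{3}$ in the maximum norm, and so
\begin{equation*}
	\big\|\bY^{(k+1)}-\Phi(\bY^{(k)})\big\|_{\infty}\leq 20\,T^{-5}\leq T^{-4}\,.
\end{equation*}
This completes the induction.

It follows that $c_{k} = O(k^{-1/2})$ and $\bv^{(k)} = O(1/k)$.
The last two entries of $\bY^{(k)}$ differ from $\bar{a}_{k}$ and $\bar{b}_{k}$ by bounded amounts, and $\bar{b}_{k}\to\infty$.
Hence
\begin{equation}
\label{equ:mu}
	\mu_{k} := \mu(\bv^{(k)})\longrightarrow\xi\,.
\end{equation}

It remains to determine the limit of $q_{k}$.
Put $\beta_{k} = q_{k}-\mu_{k}$.
On the segment between $\Phi(\bY^{(k)})$ and $\bY^{(k+1)}$ we have $b\geq 4$ and $|a|\leq b$, so that $\mu$ has Lipschitz constant at most $1/2$ there.
By \eqref{equ:Step} and the definition of $R_{0}$,
\begin{equation*}
	|\beta_{k+1}-\beta_{k}|
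	\leq T_{k}^{-8}+\big|\mu(\Phi(\bY^{(k)}))-\mu(\bY^{(k+1)})\big|
	\leq T_{k}^{-4}\,.
\end{equation*}
Therefore $\beta_{k}$ converges to a number $\beta$, and
\begin{equation}
\label{equ:beta}
	|\beta-\beta_{k}|\leq T_{k}^{-3}\qquad\text{for all}\ k\,.
\end{equation}
In particular $|\beta|\leq|q_{0}|+|\mu_{0}|+T_{0}^{-3}\leq 2T_{0}^{-1/4}<\epsilon$.
By \eqref{equ:mu}, $q_{k}\to\xi+\beta$.
The two halves of $\bx^{(k)}$ agree for $k\geq 1$, so $\bx^{(k)}\to(\xi+\beta)\be$.
If $\bx^{(0)}$ is computable, then $\{\beta_{k}\}$ is a computable sequence by Property~2, and \eqref{equ:beta} shows that $\beta$ is computable.

4) For $k\geq 1$ we have $t=0$ and $\|\bz\|^{2} = c_{k}^{2}+\|\bv^{(k)}\|^{2} = O(1/k)$.
This gives the first two estimates.
The third follows from these bounds, \eqref{equ:Step}, and \eqref{equ:R0}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:NoStop}]
The polynomial $f_{1}$ is invariant under translations along $\be$, so the iteration commutes with them.

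1) Apply Theorem~\ref{thm:Main} to the number $\xi_{\mathcal{H}}$ of \eqref{equ:HaltingReal} with a small $\epsilon$, and move $U$ into the given neighborhood by a rational multiple of $\be$.
For a computable initial vector in this set, the last entry of the limit is $\xi_{\mathcal{H}}$ plus a computable number.
A stopping function yields a representation of the limit, hence one of $\xi_{\mathcal{H}}$, and this decides $\mathcal{H}$.

2) Given a Turing machine, let $\xi_{j}=1$ if it halts within $j$ steps, and $\xi_{j}=0$ otherwise.
Compute a rational point of the corresponding set $U$ for $\epsilon=1/8$.
If an iterate lies within $1/4$ of the limit, its last entry lies within $3/8$ of $\lim_{j}\xi_{j}\in\{0,1\}$.
Computing this entry with error $1/10$ would decide whether the machine halts.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Limits}]
A computable initial vector gives a computable sequence, so the condition is necessary.
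Conversely, write $\zeta = j+\xi$ with $j\in\ZN$ and $\xi\in[0,1]$.
Theorem~\ref{thm:Main} provides a rational $\bx^{(0)}$ with limit $(\xi+\beta)\be$ and computable $\beta$.
The computable initial vector $\bx^{(0)}+(j-\beta)\be$ then has the limit $\zeta\be$.
\end{proof}

% ==================================================================
\section{Reachability of computable minimizers}
\label{sec:Reach}

The open sets in Theorem~\ref{thm:Main} are small, and the limit varies with the initial vector.
The behavior discussed in \cite[Section~7]{BPP} is stronger: the iteration misses the computable minimizers regardless of its initialization.
If the assignment functions are unique, some exceptions are unavoidable, because a run that starts at a minimizer stays there.
The next theorem confines the exceptions to a thin slab, and so addresses the second half of Question~\ref{q:Reach}.
In contrast to $f_{1}$, its polynomial depends on the desired limit and is only claimed to be convex on the feasible cube.

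\begin{theorem}
\label{thm:Reach}
There exists $m\in\NN$ with the following property, where $\R = [-2,2]^{m}$.
For every limit computable $\xi\in[0,1]$ and every $\eta\in(0,1)$ there is a polynomial $f_{2}\in\ZN[x_{1},\dots,x_{m}]$ such that for every balanced partition:
\begin{enumerate}
\item $f_{2}$ is convex on $\R$, and its set of minimizers in $\R$ is $\{\zeta\be : |\zeta|\leq 2\}$.
\item Each block has exactly one assignment function on $\R$, and this function is Borel--Turing computable.
\item For every $\bx^{(0)}\in\R$ with $\big|x^{(0)}_{\lfloor m/2\rfloor+1}\big|\geq\eta$, the iteration converges to $\xi\be$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $\xi=\xi_{\mathcal{H}}$.
The rational minimizers of $f_{2}$ are dense in the set of all minimizers.
Nevertheless, a uniformly distributed initial vector leads to one and the same non-computable minimizer with probability at least $1-\eta/2$.
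\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:Reach}]
Keep $A,R_{1},\dots,R_{n}$ from Section~\ref{sec:Map}, but now put
\begin{equation*}
	R_{0}(\bv,q) = v_{1}\,\big(\mu(\bv)-q\big)\,.
\end{equation*}
Then $AR_{0}\in\ZN[\bv,q]$.
Let $f$ be the polynomial \eqref{equ:f} in Case~II, and define $U$ and $\bw$ by \eqref{equ:U} and \eqref{equ:w} with a sufficiently large $T_{0}$.

We first show that the iteration for $f$ converges to $\xi\be$ from every point of $U$.
We repeat the induction \eqref{equ:Induction} with the additional claim $|q_{k}|\leq 3/2$.
The function $R_{0}$ entered that induction only through the bound \eqref{equ:R0}.
Put $\rho_{k} = v_{1}^{(k)}$, so that $1/(2T_{k})\leq\rho_{k}\leq 2/T_{k}$.
Since $|\mu_{k}|\leq 1$, we now have $|R_{0}|\leq 5/T_{k}\leq T_{k}^{-1/4}$, and Lemma~\ref{lem:Sweep} applies.
It gives
\begin{equation*}
	q_{k+1} = (1-\rho_{k})\,q_{k}+\rho_{k}\,\mu_{k}+\gamma_{k}\,,
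	\qquad |\gamma_{k}|\leq T_{k}^{-8}\leq\rho_{k}/2\,.
\end{equation*}
Hence $|q_{k+1}|\leq 3/2$, and the induction goes through.
As before, $c_{k}\to 0$, $\bv^{(k)}\to\mathbf{0}$, and $\mu_{k}\to\xi$.
Therefore
\begin{equation*}
	q_{k+1}-\xi = (1-\rho_{k})(q_{k}-\xi)+o(\rho_{k})\,.
\end{equation*}
Since $\sum_{k}\rho_{k}=\infty$, this implies $q_{k}\to\xi$.

Next we add a variable $g$ that steers the first sweep into $U$.
Let $m = 2n+5$, order the coordinates as $(s,\bu,p\,;\,g,c,\bv,q)$, and put
\begin{equation*}
	f_{2} = f+\Lambda'g^{2}\,(1+h')\,,
	\qquad
	h' = \Gamma'+\|(s,\bu,p)-\bw\|^{2}\,,
\end{equation*}
with positive integers $\Gamma'$ and $\Lambda'$.
Choose $\Gamma'\geq 8\max_{\R}(h'-\Gamma')$.
Then the computation \eqref{equ:Square} shows that $g^{2}h'$ is convex on $\R$.
So $f_{2}$ is the sum of a nonnegative convex function and of $\|\bz\|^{2N}+\Lambda'g^{2}$, and it vanishes exactly for $\bz=\mathbf{0}$ and $g=0$.
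Properties~1 and~2 follow as in the proof of Theorem~\ref{thm:Main}.

Suppose that initially $|g|\geq\eta$.
Consider a block of the first half in the first sweep.
Let $\by$ be its new value and let $\bw'$ be the corresponding part of $\bw$.
Comparing the values of $f_{2}$ at $\by$ and at the feasible point $\bw'$ gives
\begin{equation*}
	\Lambda'\eta^{2}\,\|\by-\bw'\|^{2}\leq\max\nolimits_{\R}f\,.
\end{equation*}
The second half of the sweep sets $g=0$ and $(c,\bv,q) = (s,\bu,p)$.
The set $U$ is open and contains $(\bw,\bw)$.
If $\Lambda'$ is large enough, the first sweep therefore ends with $g=0$ and with the other coordinates in $U$.
From then on $g$ stays zero and the iteration coincides with that for $f$.
This proves Property~3.
Finally, we multiply $f_{2}$ by a common denominator of its coefficients, which does not change the iteration.
\end{proof}

% ==================================================================
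\section{Extensions}
\label{sec:Extensions}

Theorem~\ref{thm:Main} was stated without constraints.
For $\epsilon\leq 1$, all iterates and intermediate points of the runs from $U$ lie in $[-2,2]^{m}$, because $|q_{k}|\leq|\mu_{k}|+|\beta_{k}|\leq 2$.
These runs are therefore unchanged if $f_{1}$ is minimized over any rectangle that contains this cube.

The result also does not require exact storage of the iterates.
Suppose that each entry of $\bx^{(k+1)}$ is perturbed by at most $T_{k}^{-8}$ after the sweep.
Then the bounds in \eqref{equ:Step} are at most doubled, $c_{k+1}^{-2}$ changes by $O(T_{k}^{-6})$, and the two halves of $\bx^{(k+1)}$ differ by at most $2T_{k}^{-8}$.
The induction \eqref{equ:Induction} and the estimate \eqref{equ:beta} have room for these changes if $C_{*}$ is large.
So the perturbed sequence still converges to $(\xi+\beta)\be$, and $\beta$ is computable if this sequence is computable.
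In particular, it suffices to store the $k$th iterate with $O(\log T_{k})$ binary digits.

On the other hand, a proximal term removes the effect.
If $\alpha\|\by-\bx_{\ell}^{(k)}\|^{2}$ with a fixed $\alpha>0$ is added to each subproblem \eqref{equ:GS}, then both estimates in the second part of the proof of Proposition~\ref{prop:Positive} hold without any condition on the Hessian.
Every run that converges to a minimizer then does so at a polynomial rate, as is known from \cite{ABRS,XuYin}.

% ==================================================================
\section{Summary and discussion}
\label{sec:Summary}

We have shown that the block Gauss--Seidel method can converge to a non-computable minimizer although the objective is a jointly convex polynomial with integer coefficients, the initial vector is rational, and every step is unique and computable.
The objective gap, the step length, and the distance to the set of minimizers all decrease at polynomial rates along these runs.
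None of them gives a computable bound on the distance that the iterates still have to travel.

The cause lies in the exact minimization over blocks.
The problem itself is trivial, since the origin minimizes $f_{1}$.
Moreover, $\nabla f_{1}$ is orthogonal to $\be$, so a gradient method that converges to a minimizer can only converge to the orthogonal projection of $\bx^{(0)}$ onto $\RN\be$.
For a rational initial vector this is a rational point, whereas the Gauss--Seidel limit may encode the halting problem.
This supports the view expressed in \cite{BPP} that a local strategy can be harder to control than a joint one, now for a convex problem with finite data.

Three questions remain open here.
We do not know the smallest degree or dimension for which Theorem~\ref{thm:Main} holds.
We do not know whether the slab in Theorem~\ref{thm:Reach} can be replaced by a set of measure zero.
Finally, the construction uses the fixed cyclic order of the updates, and it says nothing about randomly chosen blocks.

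% ==================================================================
\appendix
\section{An auxiliary counter machine}
\label{sec:Machine}

This appendix constructs the machine used in Section~\ref{sec:Map}.
A \emph{counter program} acts on finitely many counters with values in $\NN_{0}$.
Each instruction either increments a counter and jumps, or tests a counter for zero, decrements it if it is positive, and jumps according to the outcome.
Counter programs compute all partial recursive functions \cite{Minsky}.

\begin{lemma}
\label{lem:Machine}
There exist $d\in\NN$ and a map $F:\{0,1\}^{d}\to\{-1,0,1\}^{d}\times\{0,1\}^{2}$ with the following property.
From a program for a sequence of rational numbers in $[0,1]$ with limit $\xi$, one can compute an integer $D\geq 2$ and a vector $\bar{\by}^{(0)}\in\{0,\dots,D\}^{d}\times\{0\}^{2}$ such that the recursion
\begin{equation}
\label{equ:Run}
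	\bar{\by}^{(k+1)} = \bar{\by}^{(k)}+F(\bsig^{(k)})\,,
	\qquad
	\bsig^{(k)} = \big(\sgn\bar{y}^{(k)}_{1},\dots,\sgn\bar{y}^{(k)}_{d}\big)\,,
\end{equation}
stays in $\NN_{0}^{d+2}$ and has the following properties:
\begin{enumerate}
\item The last two entries $\bar{a}_{k},\bar{b}_{k}$ of $\bar{\by}^{(k)}$ satisfy $\bar{a}_{k}\leq\bar{b}_{k}$, $\bar{b}_{k}+1\geq k^{1/3}/D$, and $\bar{a}_{k}/\bar{b}_{k}\to\xi$.
\item For every $i\leq d$ and every $k\geq D$ there is an integer $j\in[k/D,k]$ with $\bar{y}^{(j)}_{i}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
There is a fixed counter program $P$ which, started with the index $E$ of a rational sequence in one counter, computes the terms of this sequence one after the other.
It passes a marked instruction whenever the numerator and the denominator of the next term stand in two designated counters.

Our program has, in addition to the counters of $P$, two output counters $a,b$ that are never tested, working copies $a',b'$ of them, a pair of counters that holds a fraction $\theta$ (initially $0/1$), some scratch counters, and one spare counter.
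It works in rounds $j=1,2,\dots$, each of which has three parts:
\begin{enumerate}
\item[i)] Execute one instruction of $P$. If it is marked, copy the new term to $\theta$.
\item[ii)] Increment $b$ and $b'$. If now $a'<\theta b'$, increment $a$ and $a'$.
\item[iii)] Take in turn each counter other than $a$, $b$, and the spare counter. Empty it into the spare counter, and then move its content back.
\end{enumerate}
The position within $P$ is kept in the finite control.
By inserting idle instructions we ensure that no instruction jumps to itself.
For each instruction we then add a control counter, which equals one if this instruction is the current one and zero otherwise.
Let $d$ be the number of all counters except $a$ and $b$.
The change of all counters in one step is determined by the signs of these $d$ counters.
This defines $F$, where we put $F=\mathbf{0}$ on sign vectors that do not specify exactly one current instruction.

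In round $j$, the counters of $P$, the two counters for $\theta$, and $a',b'$ are at most $E+j$.
The comparison in ii) is done by cross-multiplication and repeated addition, so the round takes $O((E+j)^{2})$ steps.
It takes at least $j$ steps, because $b'=j$ is emptied in iii).
Thus its length lies between $j$ and $D_{0}j^{2}$, where $D_{0} = C_{0}(E+1)^{2}$ and $C_{0}\geq 1$ is an absolute integer.
Put $D = 37D_{0}$.
If round $j$ ends at time $k_{j}$, and $k_{0}=0$, then $j^{2}/2\leq k_{j}\leq D_{0}j^{3}$.

Let $k_{j}\leq k<k_{j+1}$.
Then $\bar{a}_{k}\leq\bar{b}_{k}$ and $\bar{b}_{k}+1\geq j+1\geq k^{1/3}/D$.
If $k\geq D$, then $j\geq 2$ and
\begin{equation*}
	k\leq k_{j-1}+2D_{0}(j+1)^{2}\leq k_{j-1}+18D_{0}(j-1)^{2}\leq D\,k_{j-1}\,.
\end{equation*}
So round $j$ lies within the time interval $[k/D,k]$.
During this round, each of the first $d$ counters is zero at least once.
For a control counter this holds at one of any two consecutive times, and for the other counters it holds by iii).
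This proves Property~2.

Finally, let $a_{j}$ and $\theta_{j}$ be the values of $a$ and $\theta$ after round $j$.
Given $\epsilon>0$, choose $J$ with $|\theta_{j}-\xi|\leq\epsilon$ for $j\geq J$.
If $a$ is incremented in round $j$, then $a_{j}<\theta_{j}j+1$ and $j-a_{j}$ keeps its previous value.
Otherwise $a_{j}$ keeps its previous value and $j-a_{j}\leq(1-\theta_{j})j$.
By induction, for all $j\geq J$,
\begin{equation*}
	a_{j}\leq\max\big\{J,\ (\xi+\epsilon)j+1\big\}\,,
	\qquad
	j-a_{j}\leq\max\big\{J,\ (1-\xi+\epsilon)j\big\}\,.
\end{equation*}
Hence $a_{j}/j\to\xi$.
Since $a$ and $b$ change by at most one in each round, $\bar{a}_{k}/\bar{b}_{k}\to\xi$.
\end{proof}

% ==================================================================
\end{document}
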